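# The Exact Seed Cost of Robustness in Hyperparametric Influence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust influence maximization for hyperparametric models, the edge probabilities depend on an unknown $d$-dimensional hyperparameter, and one seed set must perform well for all of its values. Kalimeris, Kaplun and Singer showed that, for every stable model, enlarging the seed budget by a factor $\tilde O(d\log n)$ makes the problem tractable. We determine the best possible factor, including its leading constant, for every fixed $d\ge1$. For approximation ratio $\alpha$ on networks with $n$ nodes and out-degree $\Delta$, it is $d\ln(\alpha n\Delta)$. In particular, a constant ratio costs a factor $2d\ln n$ in the worst case, and lowering the constant $2$ is NP-hard. For the logistic model the factor is $d\ln D$ on networks of depth $D$ when the hyperparameter is bounded, and $d\ln m$ on networks with $m$ edges when it is unrestricted. At both logistic thresholds, the achievable ratio jumps from essentially $1/n$ to $1-\epsilon$.

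## 1 Introduction

This paper asks how many extra seeds an efficient algorithm needs in order to be robust to a low-dimensional hyperparameter. In influence maximization (Kempe et al., 2003), we choose $k$ seeds $S$ in a network so as to maximize the expected size $f_{\mathbf p}(S)$ of the cascade they start. If the edge probabilities $\mathbf p$ are only known to lie in a set $\mathcal P$, the objective becomes

$$\max_{S:|S|\le k}\ \min_{\mathbf p\in\mathcal P}f_{\mathbf p}(S).$$

Known algorithms for this objective return $\beta k$ seeds and compete with the best $k$ seeds. We call $\beta$ the *overhead*.

### 1.1 Robustness over a list of models

When $\mathcal P$ is an arbitrary list of $l$ models, the overhead is understood. The truncated greedy method of Krause et al. (2008) needs $\ln l+O(1)$, and $(1-\epsilon)\ln l$ is NP-hard. He and Kempe (2016) proved these bounds for a normalized objective, and Kalimeris et al. (2019) adapted the hardness to the objective above. Chen et al. (2017) gave an alternative algorithm based on multiplicative weights.

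### 1.2 Robustness over a hyperparameter

In a hyperparametric model (Kalimeris et al., 2018), edge $e$ has probability $h(\theta^\top x_e)$, where $x_e$ is a known feature vector and $\theta\in[-B,B]^d$. Kalimeris et al. (2019) showed that if the link $h$ is Lipschitz, roughly $(nm)^d$ values of $\theta$ represent all the others. Their algorithm HIRO therefore has overhead $\tilde O(d\log n)$ at fixed accuracy. Running the truncated greedy method on the same cover gives $(1+o(1))\,d\ln(nm)$, which can be as large as $3d\ln n$. Saha et al. (2025) extended HIRO to dynamic networks.

Both papers motivate their logarithmic overhead by the hardness for arbitrary lists. That reduction sets the probabilities of each model separately, so it does not apply when all models come from a single hyperparameter of fixed dimension. Nor does a tight Lipschitz constant settle the matter, since a function can be steep without changing direction often. This leaves the following question.

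> *What is the smallest overhead that allows efficient robust optimization over a $d$-dimensional hyperparameter?*

### 1.3 Main result

We answer the question in three settings, for every fixed $d\ge1$. Each threshold below is attained in polynomial time up to lower-order terms, and $1-\epsilon$ times the threshold is NP-hard. The ratio may be any constant below $1$, or $n^{-a}$ for any fixed $0<a<1$.

| Model | Range of $\theta$ | Overhead threshold at ratio $\alpha$ |
|---|---|---|
| All stable links, out-degree $\Delta=n^{s}$, $0<s\le1$ | $[-1,1]^d$ | $d\ln(\alpha n\Delta)$ |
| Logistic, depth $D$ | $[-1,1]^d$ | $d\ln D$ |
| Logistic, $m$ edges | $\mathbb R^d$ | $d\ln m$ |

The first row is the class for which HIRO was proved. With no degree restriction, it says that ratio $n^{-a}$ costs $(2-a)\,d\ln n$. The lower bound uses one fixed, oscillating link and sparse networks of constant depth. It also shows, unconditionally, that the exponent in the cover size $(nm)^d$ cannot be lowered. The second row is the model used in the experiments of Kalimeris et al. (2019).

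The main difficulty is to obtain the factor $d$ without loss. An overhead of $2d\ln n$ calls for a set cover instance with about $n^{2d}$ elements, far more than the network can list. Moreover, a Lipschitz edge that reads a fine digit of $\theta$ is very rarely live, so our paths can afford only one such edge. We show that set cover keeps its full hardness when membership is certified by one coarse digit and one other digit.

### 1.4 Paper Organization

Section 2 fixes the definitions and Section 3 gives the algorithms. Section 4 introduces the digit version of set cover. Sections 5 and 6 realize it in a stable model and in the logistic model. The appendices contain the remaining proofs.

## 2 Preliminaries

The network is a simple directed graph with $n$ nodes, $m\ge2$ edges and maximum out-degree $\Delta$. Its *depth* $D$ is the number of edges on a longest simple path.

**Influence functions.** Each edge $e$ is live independently with probability $p_e$. The value $f_{\mathbf p}(S)$ is the expected number of nodes reachable from $S$ along live edges, including $S$ itself. This function is monotone and submodular (Kempe et al., 2003).

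**Hyperparametric models.** Each edge has a rational feature vector $x_e\in[-1,1]^d$, and $f_\theta$ is the influence function for $p_e=h(\theta^\top x_e)$. The model is *stable* if

$$|h(\theta^\top x)-h(\theta'^\top x)|\le\|\theta-\theta'\|_1$$

for all features $x$ and hyperparameters $\theta,\theta'$. This holds whenever $h$ is 1-Lipschitz. We assume that $h$ can be evaluated in polynomial time. The *logistic* link is $\sigma(y)=1/(1+e^{-y})$.

**Bi-criteria approximation.** Let $\mathrm{OPT}=\max_{|S|\le k}\inf_{\theta\in\Theta}f_\theta(S)$, with $k\ge1$. An algorithm has *ratio* $\alpha$ and *overhead* $\beta$ if it returns a set $S$ with

$$|S|\le\beta k\qquad\text{and}\qquad\inf_{\theta\in\Theta}f_\theta(S)\ge\alpha\cdot\mathrm{OPT}.$$

Our reductions are deterministic. They exclude deterministic algorithms unless $\mathrm P=\mathrm{NP}$, and randomized ones unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Throughout, $d$, $B$ and the accuracy parameters are constants. We write $[b]=\{0,\dots,b-1\}$.

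## 3 Robust Optimization

We replace the additive covers of Kalimeris et al. (2019) by one-sided multiplicative ones, which can be much smaller.

**Definition 1.** A finite set $\Theta'\subseteq\Theta$ is a *$\kappa$-net* if for every $\theta\in\Theta$ there is $\theta'\in\Theta'$ with $f_{\theta'}(S)\le\kappa f_\theta(S)$ for all $S$.

The next lemma is the method of Krause et al. (2008) and He and Kempe (2016). Its proof is in Appendix A.

**Lemma 1.** *Fix $\epsilon>0$. Given a $\kappa$-net of size $l$, a randomized algorithm running in time $\mathrm{poly}(n,l)$ achieves ratio $(1-\epsilon)/\kappa$ with overhead $\ln l+O(1)$.*

### 3.1 Multiplicative sensitivity

Part (a) below weights each edge by the probability that its tail is reached, as in Wang and Chen (2017).

**Lemma 2.** *Let $\delta\ge0$.*

*(a) If $p'_e\le p_e+\delta$ for all $e$, then $f_{\mathbf p'}\le(1+\delta n\Delta)f_{\mathbf p}$.*

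*(b) If $p'_e\le e^\delta p_e$ for all $e$, then $f_{\mathbf p'}\le e^{\delta D}f_{\mathbf p}$.*

*Proof.* (a) Couple the two cascades through independent uniform variables $U_e\in[0,1]$. The $\mathbf p'$-cascade is contained in the $\mathbf p$-cascade unless some edge whose tail is reached under $\mathbf p$ has $p_e<U_e\le p'_e$. Whether the tail is reached does not depend on $U_e$. The exception therefore has probability at most $\delta\Delta f_{\mathbf p}(S)$, and it adds at most $n$ nodes.

(b) Draw the live edges under $\mathbf p'$ and keep each with probability $e^{-\delta}$. Every reached node remains reached with probability at least $e^{-\delta D}$, and the resulting edge probabilities are at most $\mathbf p$. ∎

### 3.2 Covering an unbounded hyperparameter

**Lemma 3.** *Fix $\epsilon>0$. In the logistic model with $\Theta=\mathbb R^d$, a $(1+\epsilon)$-net of size $O(m\log^2m)^d$ can be found in polynomial time.*

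*Proof.* Choose $\eta>0$ with $1/\eta$ an integer and $e^{4\eta}\le1+\epsilon$, and put $T=\lceil\ln(m^2/\eta)\rceil$. Clipping every $\theta^\top x_e$ to $[-T,T]$ changes each probability by at most $\eta/m^2$. An edge affects at most $m$ nodes, so the influence changes by at most $\eta$.

For each edge take the $J=2Tm/\eta+1$ halfspaces $\{\theta:\theta^\top x_e\ge j\eta/m\}$, where $j$ is an integer with $|j|\le Tm/\eta$. Suppose that $\theta$ and $\theta'$ disagree on at most $m$ of these $mJ$ halfspaces. Then their clipped arguments differ by at most $2\eta$ in total over all edges.

The function $\ln\sigma$ is 1-Lipschitz. Multiplying one $p_e$ by $c\ge1$ multiplies the influence by at most $c$, because the influence is affine in $p_e$ with nonnegative coefficients. For nonempty $S$ we have $f_\theta(S)\ge1$, so

$$f_{\theta'}(S)\le e^{2\eta}(f_\theta(S)+\eta)+\eta\le e^{4\eta}f_\theta(S).$$

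Any $N$ halfspaces in $\mathbb R^d$ produce $O(N^d)$ membership patterns, and linear programming lists a representative of each in polynomial time. Select a maximal family of representatives that pairwise disagree on more than $m$ halfspaces. By maximality, this family is a $(1+\epsilon)$-net.

We bound its size $l$ by the sampling argument of Dudley (1978). A random halfspace from our collection separates a given pair with probability at least $1/J$. Hence some $\lceil2J\ln l\rceil$ halfspaces separate all pairs. Since $\ln l=O(\log m)$, this gives $l=O(J\log m)^d$. ∎

**Theorem 1.** *Fix $d$, $B$ and $\epsilon\in(0,1)$. The following guarantees are achievable in randomized polynomial time.*

1. *For stable models on $[-B,B]^d$: any ratio $\alpha\in[1/n,1-\epsilon]$, with overhead $d\ln(\alpha n\Delta)+O(1)$.*
2. *For the logistic model on $[-B,B]^d$: ratio $1-\epsilon$, with overhead $d\ln D+O(1)$.*
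3. *For the logistic model on $\mathbb R^d$: ratio $1-\epsilon$, with overhead $d\ln m+O(\log\log m)$.*

*Proof.* A grid of $\lceil Bd/\delta\rceil^d$ points comes within $\ell_1$ distance $\delta$ of every point of the box.

For part 1, take $\delta=\epsilon/(2\alpha n\Delta)$. Lemmas 1 and 2(a) give ratio $(1-\epsilon/2)/(1+\epsilon/(2\alpha))\ge\alpha$. For part 2, take $\delta=\epsilon/(2D)$ and use Lemma 2(b), recalling that $\ln\sigma$ is 1-Lipschitz. Part 3 follows from Lemmas 1 and 3. ∎

## 4 Reducing Set Cover to Digit Tests

A *digit system* has universe $U=[b]^L$. For $z\in[b]$, *slice $z$* is the set $\{u:u_1=z\}$. For $2\le j\le L$ and $z,v\in[b]$, the *atom* $(z,j,v)$ is

$$\{u\in U:u_1=z,\ u_j=v\}.$$

The system consists of sets $C_1,\dots,C_M$, each given as a union of atoms. Such a system can be much shorter to describe than its universe, yet it retains the full gap $\ln|U|$.

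**Lemma 4.** *Fix $\gamma\in(0,1)$ and an integer $L\ge4/\gamma$, and put $\lambda=(1-\gamma)L\ln b$. Given a digit system and an integer $k$ with $k\le M\le b$, it is NP-hard to distinguish the following cases, even when $b$ exceeds any prescribed constant.*

- *Yes: some $k$ sets cover $U$.*
- *No: any family of at most $\lambda k$ sets leaves uncovered points in more than $\lambda k$ slices.*

The proof is in Appendix B. It follows the reductions of Lund and Yannakakis (1994), Feige (1998) and Moshkovitz (2015). The first digit selects a consistency test and a division of the labels into $L-1$ groups. Each remaining digit then has to defeat only the labels in its own group, so the contributions of the digits add up.

**Definition 2.** A hyperparametric network *realizes* a digit system with values $(X,Y)$ if it has nodes $\rho_1,\dots,\rho_M$, called *roots*, and disjoint node sets $V_z$ for $z\in[b]$, called *regions*, with the following properties.

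- **(R1)** For every $\theta\in\Theta$ there is $u\in U$ such that $f_\theta(\{\rho_j\})\ge X$ whenever $u\in C_j$.
- **(R2)** For every $u\in U$ there is $\theta^u\in\Theta$ at which every node has influence at most $Y$, except possibly the nodes of $V_{u_1}$ and the roots $\rho_j$ with $u\in C_j$.

**Lemma 5.** *Suppose that the systems of Lemma 4 can be realized in polynomial time with $\alpha X>b^2Y$. Then achieving ratio $\alpha$ with overhead $\lambda$ is NP-hard.*

*Proof.* Run the supposed algorithm with budget $k$ and let $S$ be its output. Accept if $|S|\le\lambda k$ and the sets whose roots lie in $S$ cover every slice $z$ with $S\cap V_z=\emptyset$. This can be checked in polynomial time. At most $|S|$ regions meet $S$, so we never accept a No instance.

On a Yes instance, (R1) gives $\mathrm{OPT}\ge X$. Suppose a point $u$ is uncovered and $S\cap V_{u_1}=\emptyset$. For large $b$, (R2) and subadditivity give

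$$f_{\theta^u}(S)\le\lambda kY\le b^2Y<\alpha X,$$

contradicting the guarantee. So we accept. ∎

In the next two sections $L=dg$ for a large constant $g$. We index the $L$ positions by pairs $(c,i)$ with $1\le c\le d$ and $1\le i\le g$, the first position being $(1,1)$. Position $(c,i)$ will be stored in the $i$-th digit of $\theta_c$. All constants are fixed before $b$ is taken large.

## 5 Lower Bound for Stable Models

**Theorem 2.** *There is a 1-Lipschitz, polynomial-time computable link $h^\star$ with the following property. Fix $d\ge1$, $0\le a<1$, $0<s\le1$ and $\epsilon\in(0,1)$, and let $\Theta=[-1,1]^d$. It is NP-hard to achieve ratio $\epsilon n^{-a}$ with overhead*

$$(1-\epsilon)(1+s-a)\,d\ln n,$$

*even on acyclic networks of constant depth with $m\le n$ and $\Delta\le n^s$.*

### 5.1 A link that reads digits

For $b\ge2$ put $q=4b$ and $w=q^{-6}$. Define the $i$-th *digit* of a real number $t$ as $\lfloor q^it/4\rfloor\bmod b$. For $1\le i<b$ and $v\in[b]$, let

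$$\psi_{b,i,v}(t)=\min\Big\{q^{-i}\big(3-\operatorname{dist}(q^it,\ 4v+2+q\mathbb Z)\big)_+,\ \big(2-|t-1|\big)_+\Big\}.$$

This function is 1-Lipschitz, is at most $3q^{-i}$, and vanishes outside $[-1,3]$. It is at least $q^{-i}$ when $t\in[0,2]$ has $i$-th digit $v$.

The integer $\nu=b^3+ib+v$ determines the triple $(b,i,v)$. Put $x_\nu=\frac12+\frac1\nu$ and define

$$h^\star(y)=\min\{1,(\tfrac14-y)_+\}+\sum_{b,i,v}x_\nu\,w\ \psi_{b,i,v}\!\left(\frac{1-y/x_\nu}{w}\right),$$

where $w$ depends on $b$ as above.

Every term is nonnegative and 1-Lipschitz. The term indexed by $\nu$ is supported within $3w$ of $x_\nu$. The distance from $x_\nu$ to $\frac12$, and to any other $x_{\nu'}$, is at least $1/(\nu(\nu+1))\ge1/(4b^6)>6w$. So the supports are disjoint and the sum is a supremum. It follows that $h^\star$ is a 1-Lipschitz map into $[0,1]$ that vanishes on $[\frac14,\frac12]$.

To evaluate $h^\star$ to $N$ bits at a rational $y>\frac12$, find the nearest $x_\nu$ and evaluate its term, which is negligible if $i>N$. This takes polynomial time.

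Now fix $b>g$ and write $t_c=(1-\theta_c)/w\ge0$. For $u\in U$ define $\theta^u$ by

$$t_c=\sum_{i=1}^g(4u_{c,i}+1)\,q^{-i}\in(0,1).$$

We use two kinds of edges, whose features vanish outside coordinate $c$. A *$(c,i,v)$-edge* has feature $x_\nu$ in that coordinate, and a *$c$-guard edge* has feature $1/(4(1-w))$.

**Lemma 6.**

*(a) If $t_c\le2$, a $(c,i,v)$-edge has probability at most $q^{-i}$. If in addition the $i$-th digit of $t_c$ is $v$, its probability is at least $q^{-7-i}$.*

*(b) If $t_c>2$, a $c$-guard edge has probability at least $q^{-7}$.*

*(c) At $\theta^u$, all guard edges and all $(c,i,v)$-edges with $v\ne u_{c,i}$ have probability $0$.*

*Proof.* For $0\le t_c\le2$, a $(c,i,v)$-edge has probability $x_\nu w\,\psi_{b,i,v}(t_c)$. This gives (a).

The argument of $h^\star$ on a guard edge is $(1-wt_c)/(4(1-w))$. It is at most $\frac14-\frac w4$ when $t_c>2$, and it lies in $[\frac14,\frac12]$ when $t_c\le1$. This gives (b) and the first part of (c).

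Finally, at $\theta^u$ we have $q^it_c\in[4u_{c,i}+1,\,4u_{c,i}+2)+q\mathbb Z$. This set is at distance at least $3$ from $4v+2+q\mathbb Z$ for every $v\ne u_{c,i}$. ∎

### 5.2 The network

*Proof of Theorem 2.* Take $\gamma=\epsilon/2$ and a large constant integer $R$, and set

$$H=\lceil2/s\rceil,\qquad W=q^{\lfloor sR\rfloor},\qquad g=\lfloor(1+s-a)R\rfloor-8H-33.$$

Since $a<1$ and $s>0$, we have $q^3\le W\le q^g$ and $dg\ge4/\gamma$ for large $R$. An *audience* is an out-tree with $q^R$ leaves, at most $2q^R$ nodes, out-degree at most $W$ and height at most $H$. We call its top node the *hub*.

Region $V_z$ contains one *entry* node for each atom in slice $z$, a set of $W$ *collectors*, and an audience. We add the following edges.

- Each root points to the entries of the atoms that make up its set.
- The entry of atom $(z,(c,i),v)$ points to $W_i=\min\{W,q^i\}$ collectors of $V_z$ by $(c,i,v)$-edges.
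- Each collector points to the hub of its region.

Every edge into a node of $V_z$, other than those from entries to collectors, is a $(1,1,z)$-edge. Finally, for each $c$ we add one more audience and join every root to its hub, using $c$-guard edges throughout.

There are $O(b^2q^R)$ nodes and edges. Add isolated nodes until $n=q^{R+3}$. Then $m\le n$, $\Delta\le W\le n^s$, and the depth is at most $H+3$.

*Property (R1).* Suppose first that every $t_c\le2$, and let $u_{c,i}$ be the $i$-th digit of $t_c$. If $u\in C_j$, then one of the atoms $(u_1,(c,i),u_{c,i})$ belongs to $C_j$. By Lemma 6(a), the root reaches its entry with probability at least $q^{-8}$. The entry reaches the hub with probability at least

$$1-(1-q^{-15-i})^{W_i}\ \ge\ \tfrac12W_i\,q^{-15-i}\ \ge\ Wq^{-g-16}.$$

The hub reaches each leaf with probability at least $q^{-8H}$. These three events involve disjoint sets of edges, so

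$$f_\theta(\{\rho_j\})\ \ge\ Wq^{R-g-8H-24}\ \ge\ q^{aR+8}=:X.$$

If instead some $t_c>2$, the $c$-th guard audience gives every root influence at least $q^{R-7(H+1)}$. This exceeds the middle expression above because $W\le q^g$.

*Property (R2).* Apply Lemma 6(c) at $\theta^u$. A root whose set misses $u$ can reach only entries in $V_{u_1}$, and all edges leaving those entries have probability $0$. Its influence is at most $1+Lb$. An entry in another region can reach only collectors, so its influence is at most $1+W_iq^{-i}\le2$. Every other non-root node outside $V_{u_1}$ reaches only itself. Thus (R2) holds with $Y=b^2$.

We have $\epsilon n^{-a}X\ge\epsilon q^5>b^2Y$, so Lemma 5 applies. The hard overhead satisfies

$$\frac{\lambda}{d\ln n}=\Big(1-\frac\epsilon2\Big)\frac{g}{R+3}\cdot\frac{\ln b}{\ln(4b)}\ \ge\ (1-\epsilon)(1+s-a)$$

for large $R$ and $b$. ∎

The same network limits the covering step of HIRO without any complexity assumption.

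**Corollary 1.** *For every $d$ and $\epsilon>0$ there are arbitrarily large networks, with link $h^\star$ and $\Theta=[-1,1]^d$, with the following property. Any family of functions that contains, for each $\theta$, a function within $1$ of $f_\theta$ on all seed sets has at least $(nm)^{(1-\epsilon)d}$ members.*

*Proof.* Use the construction with $a=0$ and $s=1$, making every atom a set. The size bounds still hold, and the digits of $\theta^u$ are those of $u$. For $u\ne u'$, some atom contains $u$ but not $u'$. Its root has influence at least $q^8$ at $\theta^u$ and at most $b^2$ at $\theta^{u'}$. Hence $b^{dg}$ functions are needed. Here $g=2R-O(1)$, while $nm\le(4b)^{2R+6}$. ∎

## 6 Lower Bound for the Logistic Model

**Theorem 3.** *Fix $d\ge1$ and $a,\epsilon\in(0,1)$. In the logistic model on acyclic networks, it is NP-hard to achieve ratio $n^{-a}$*

1. *with overhead $(1-\epsilon)\,d\ln D$ when $\Theta=[-1,1]^d$, even if $D=n^{\Omega(1)}$;*
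2. *with overhead $(1-\epsilon)\,d\ln m$ when $\Theta=\mathbb R^d$.*

A logistic edge cannot read a digit by itself, so we use the amplification method of Moore and Shannon (1956) and Valiant (1984). To get the sharp constant, we need a version whose depth is almost linear in its precision.

### 6.1 Shallow comparators

A *gadget* is an acyclic network with a source, a sink and scalar features. It is *open* if a live path joins the source to the sink.

**Lemma 7.** *Fix an integer $A\ge16$. Given a large integer $K$ and rationals $\omega\ge\frac12$ and $0<\zeta\le1$, put $Z=\zeta^{-1}\ln^2K$. In time polynomial in $Z$ and the input length, one can build two gadgets, "above $\omega$" and "below $\omega$", of depth $\Theta(Z^{\ln A/\ln(A/4)})$ and size $O(Z^{\ln(A2^A)/\ln(A/4)})$. At a scalar hyperparameter $\vartheta$, the following hold with probability $1-e^{-\Omega(\ln^2K)}$.*

- *If $\vartheta\ge\omega(1+\zeta)$, the first is open and the second is closed.*
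- *If $\vartheta\le\omega/(1+\zeta)$, the first is closed and the second is open.*

*Proof.* Join two terminals by $A'\in\{2^{A-1},2^A\}$ disjoint paths of length $A$. If each edge has probability $p$, this network is open with probability $F(p)=1-(1-p^A)^{A'}$. Let $\phi=\sigma^{-1}\circ F\circ\sigma$. At $p=\sigma(y)$,

$$\phi'(y)=\frac{F'(p)\,p(1-p)}{F(p)(1-F(p))}=\frac{A\,A'p^A}{F(p)\,(1+p+\dots+p^{A-1})}.$$

For $p\le\frac12$, the bound $F(p)\le A'p^A$ gives $\phi'\ge A/2$. For $p\ge\frac12$, the increasing function $p^A/(1+\dots+p^{A-1})$ is at least $2^{-A-1}$, which gives $\phi'\ge A/4$. So $\phi$ has a unique fixed point, and it multiplies distances from that point by at least $A/4$.

For $A'=2^{A-1}$ we have $F(\frac12)\in(\frac14,\frac12)$, so the fixed point $\mu_+$ is positive. For $A'=2^A$ we have $F(\frac12)\in(\frac12,\frac34)$, so the fixed point $\mu_-$ is negative. In both cases

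$$|\mu_\pm|\le\frac{|\phi(0)|}{A/4-1}\le\frac{\ln3}{3}.$$

Use $\mu=\mu_+$ for "above" and $\mu=\mu_-$ for "below". By bisection, find a rational $x$ with $x\omega/\mu\in[1,1+\zeta/4]$. Then $|x|<1$. In the two cases of the lemma, $x\vartheta/\mu$ is at least $1+\zeta$ or at most $1-\zeta/4$, respectively. So $x\vartheta$ lies on the required side of $\mu$, at distance at least $|\mu|\zeta/4$.

Start with one edge, and replace every edge by the path network $j$ times, where $j$ is least with $(A/4)^j\ge Z$. Give all edges feature $x$. The result has depth $A^j$ and $(AA')^j$ edges. It is open with probability $\sigma(\phi^{\circ j}(x\vartheta))$, and $\phi^{\circ j}(x\vartheta)$ lies on the required side of $\mu$ at distance $\Omega(\ln^2K)$. ∎

### 6.2 The network

*Proof of Theorem 3.* Let $\gamma=\epsilon/4$ and $K=b^g$. Set $\zeta=1/(8K)$ for part 1 and $\zeta=1$ for part 2. For $y\in[K]$ put

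$$\tau_y=\tfrac12(1+\zeta)^{4y}.$$

In part 1 all these points lie in $[\frac12,1]$. *Cell $y$* is the interval $[\tau_y(1+\zeta)^{-2},\tau_y(1+\zeta)^2)$, with the first cell extended to $-\infty$ and the last to $+\infty$. The *digits* of $\theta_c$ are now the $g$ base-$b$ digits of its cell, most significant first. For $u\in U$, let $\theta^u_c$ be the point $\tau_y$ whose digits are $u_{c,1},\dots,u_{c,g}$.

The cells with a given nonempty prefix of digits form a range $y_1,\dots,y_2$. To test for that prefix, put "above $\tau_{y_1}(1+\zeta)^{-3}$" in series with "below $\tau_{y_2}(1+\zeta)^3$", with features in coordinate $c$. Omit the first gadget if $y_1=0$, and the second if $y_2=K-1$.

By Lemma 7, except with probability $e^{-\Omega(\ln^2K)}$, this test is open at any given point of those cells and closed at any given $\tau_y$ outside them. Let $Q$ bound the number of nodes and edges in a test.

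We first build a skeleton whose arcs are tests. Region $V_z$ has an entry for each atom in slice $z$, and a hub at the top of a complete $b$-ary out-tree of height $R$, where $R\ge g$ is a constant.

- Each root has an arc to the entries of the atoms that make up its set.
- The entry of atom $(z,(c,i),v)$ is the top of a complete $b$-ary *decision tree* of height $i$. Its vertices are digit prefixes, and the arc into a vertex tests $\theta_c$ for that prefix.
- Each leaf of this decision tree whose last digit is $v$ has an arc to the hub.

All arcs into $V_z$, apart from those inside decision trees, test whether the first digit of $\theta_1$ is $z$. Now replace each arc by a fresh copy of its test, assigning the new nodes to the region of the arc's head. The skeleton has $O(b^{R+2})$ vertices and arcs, so $n,m\le b^{R+3}Q$.

*Property (R1).* Let $u$ consist of the digits of $\theta$. If $u\in C_j$, each of the $b^R$ leaves below the hub of $V_{u_1}$ is joined to $\rho_j$ by a path of at most $g+R+2$ tests. Each of these tests is open with probability $1-o(1)$. So $X=b^R/2$.

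*Property (R2).* The network has size polynomial in $K$. Hence at $\theta^u$ all tests answer correctly with probability at least $1-1/n$, and the exception contributes at most $1$ to any influence. Suppose all answers are correct.

A root whose set misses $u$ reaches at most $Lb$ entries. From each it follows a single branch of the decision tree, ending at a leaf with no arc to the hub. A node in a region other than $V_{u_1}$ reaches at most $g+1$ skeleton vertices, since all tests outside the decision trees of that region are closed. In either case the cascade enters $O(b^2)$ tests. So $Y=b^3Q$.

Lemma 5 now applies with ratio $n^{-a}$ as soon as

$$b^{(1-a)R}>2b^8Q^2.\tag{1}$$

*Part 1.* Fix $g\ge4/\gamma$, and choose $A$ with $\ln A/\ln(A/4)\le1+\gamma$. Then $Q$ is bounded by a polynomial in $b$ that does not depend on $R$, so (1) holds for a large constant $R$. The skeleton has constant depth, so $K\le D\le K^{1+2\gamma}$ for large $b$. Therefore

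$$\lambda=(1-\gamma)\,d\ln K\ge(1-\epsilon)\,d\ln D.$$

*Part 2.* Take $A=16$ and $R=g$. Now $Q$ is polylogarithmic in $K$, so $Q\le b$ and $m\le b^{g+4}$. For a large constant $g$, inequality (1) holds and

$$\lambda\ge(1-\gamma)\frac{g}{g+4}\,d\ln m\ge(1-\epsilon)\,d\ln m.\qquad∎$$

**Corollary 2.** *In the logistic model on $[-1,1]^d$, achieving any constant ratio with overhead $\frac1{21}d\ln n$ is NP-hard.*

*Proof.* Use the network of part 1 with $A=16$, so that $Q\le b^{10g+1}$. With $R=10g+7$, the condition $\alpha X>b^2Y$ holds for any constant $\alpha$, and $n\le b^{20g+11}$. Take $g$ large and $\gamma$ small. ∎

## 7 Conclusion

Over all stable models, robust influence maximization at ratio $\alpha$ requires overhead $d\ln(\alpha n\Delta)$, up to a factor $1\pm\epsilon$, and this overhead suffices. Both the logarithm and the factor $d$ in the guarantee of HIRO are therefore necessary, already for the logistic link.

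For that link we found the exact constant in terms of the depth, and in terms of the number of edges when the hyperparameter is unrestricted. For a bounded logistic hyperparameter we have not determined the constant in terms of $n$ alone. Our results place that threshold between $\frac1{21}d\ln n$ and $d\ln n+O(1)$.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Put $\eta=\epsilon/4$. For each net point, replace its influence function $f_i$ by the average reach $\hat f_i$ over $O(n^2(n+\log l)/\eta^2)$ sampled live-edge graphs. The functions $\hat f_i$ are monotone and submodular. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every $\hat f_i(S)$ is within a factor $1\pm\eta$ of $f_i(S)$.

For a target $v$, run greedy for $k\lceil\ln(l/\eta)\rceil$ steps on

$$\Phi(S)=\sum_{i=1}^l\min\{\hat f_i(S),v\}.$$

If some $k$ nodes attain $\Phi=lv$, each step multiplies the deficit $lv-\Phi$ by at most $1-1/k$. The final deficit is then at most $\eta v$, so every $\hat f_i$ is at least $(1-\eta)v$.

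Try all targets $v=n(1-\eta)^j\ge1-\eta$ and keep the output with the largest $\min_i\hat f_i$. Its value at every net point is at least

$$\frac{(1-\eta)^3}{1+\eta}\,\mathrm{OPT}\ge(1-\epsilon)\,\mathrm{OPT}.$$

Definition 1 extends this to all of $\Theta$ at the loss of a factor $\kappa$. ∎

### A.2 Strings that avoid patterns

A *pattern* specifies one forbidden symbol at each of several distinct positions. A string *avoids* the pattern if it differs from the forbidden symbol at all those positions. The following lemma is due to Naor et al. (1995). We include a proof of the form we need.

**Lemma 8.** *Fix $r\ge2$. For $N\le e^t$, one can construct in time $e^{O(t)}$ a family of at most $(\frac r{r-1})^te^{o(t)}$ strings in $\{1,\dots,r\}^N$ such that every pattern on at most $t$ positions is avoided by some member.*

*Proof.* The product of the pairwise differences of the positions is at most $e^{t^3/2}$, which is less than $2^{t^3-1}\le\operatorname{lcm}(1,\dots,t^3)$ for large $t$. So the positions are distinct modulo some integer at most $t^3$. By trying every modulus, we reduce to length $t^3$ at the cost of a factor $t^3$.

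Let $j=\lceil\sqrt t\rceil$. There are at most $(rt^3)^j=e^{o(t)}$ patterns on $j$ positions, and a random string avoids each with probability $(1-1/r)^j$. Using conditional expectations, repeatedly pick a string that avoids at least this fraction of the remaining patterns. For large $t$, at most $t(\frac r{r-1})^j$ strings handle them all.

Now cut the $t^3$ positions into $j$ consecutive intervals in every possible way, and on each interval copy any one of these strings. For any pattern on at most $t$ positions, some cut leaves at most $j$ of them in each interval, so the pattern is avoided. The number of strings is at most

$$(t^3+1)^j\,t^j\Big(\frac r{r-1}\Big)^{j^2}=\Big(\frac r{r-1}\Big)^te^{o(t)}.\qquad∎$$

## B Proof of Lemma 4

A *label cover* instance is a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint.

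We use Corollary 1.4 of Dinur and Steurer (2014) with exponent $3$. For instances of size $N$, with $|\mathcal E|,|\Sigma|\le N$, it is NP-hard to decide whether all edges can be satisfied or at most a $(\log N)^{-3}$ fraction can. We may assume that $N$ is large.

**Construction.** Set

$$r=\lceil12/\gamma\rceil,\qquad b=N^{2r+L+2},\qquad t=\lfloor(r-2)\ln b\rfloor.$$

Since $\ln\frac r{r-1}\le\frac1{r-1}$, Lemma 8 gives at most $b^{(r-2)/(r-1)+o(1)}\le b$ strings in $\{1,\dots,r\}^\Sigma$. List them, with repetitions, as $\xi^0,\dots,\xi^{b-1}$.

A random *query* is drawn as follows. Choose a right vertex $y$ with probability proportional to its degree. Independently for each *slot* $i=1,\dots,r$, choose a uniform edge $e'_i$ at $y$, and then a uniform edge $e_i$ with the same left endpoint as $e'_i$. Each $e_i$ is uniform on $\mathcal E$.

A *type* is a possible query together with a division of $\Sigma$ into consecutive, possibly empty intervals $I_2,\dots,I_L$. There are at most $N^{2r}(N+1)^L$ types. Distribute the $b$ slices among them as evenly as possible, so that each type receives at least $N^2/2$ slices. A point $u$ in a slice of a given type represents the string $\xi_u$ that agrees with $\xi^{u_j}$ on $I_j$ for every $j$.

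There is one set $C_{e,\ell}$ for each $(e,\ell)\in\mathcal E\times\Sigma$, and $k=|\mathcal E|$. Thus $k\le M\le N^2\le b$. The set $C_{e,\ell}$ contains $u$ if the query of its slice has a slot $i$ with

$$e_i=e,\qquad\pi_{e'_i}(\ell)\text{ defined},\qquad\xi_u\big(\pi_{e'_i}(\ell)\big)=i.$$

Once the slice and the slot are fixed, this condition depends on a single digit $u_j$. So every set is a union of atoms.

**Yes case.** Take a labeling that satisfies every edge. For each $e$, select $C_{e,\ell}$ where $\ell$ is the label of the left endpoint of $e$. Consider a point $u$ whose query has right vertex $y$, and let $i$ be the symbol of $\xi_u$ at the label of $y$. The set selected for $e_i$ contains $u$.

**No case.** Take a family of at most $\lambda k$ sets, and let $\Lambda(e)$ be the list of labels $\ell$ for which $C_{e,\ell}$ is selected. The *load* of a query is $\sum_i|\Lambda(e_i)|$. Its expectation is at most $r\lambda=(1-\gamma)rL\ln b$. Put $T=(L-1)t$. Then

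$$T\ge(1-\gamma/4)L\,(r-3)\ln b\ge(1-\gamma/2)\,rL\ln b.$$

By Markov's inequality, the load is at most $T$ with probability at least $\gamma/2$.

Say that slots $i\ne i'$ *clash* if $\pi_{e'_i}(\Lambda(e_i))$ and $\pi_{e'_{i'}}(\Lambda(e_{i'}))$ intersect. Consider the following random labeling, with independent choices at all vertices.

- A left vertex picks a uniform incident edge $e$ and takes a uniform label from $\Lambda(e)$.
- A right vertex draws a pair $(e',e)$ as in one slot of a query, picks a uniform label from $\Lambda(e)$, and takes its image under $\pi_{e'}$.

If a step is impossible, the vertex takes any label. A uniform edge, together with the edges drawn at its two endpoints, is distributed exactly as two slots of a random query. If those slots clash and both lists have size at most $T$, the edge is satisfied with probability at least $T^{-2}$. Summing over pairs of slots gives

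$$\Pr[\text{load}\le T\text{ and some two slots clash}]\le r^2T^2(\log N)^{-3}=O(1/\log N).$$

Hence some query has load at most $T$ and no clash.

For this query, forbid symbol $i$ at every position in $\pi_{e'_i}(\Lambda(e_i))$. Since there is no clash, this is a pattern, and it has at most $(L-1)t$ positions. Divide $\Sigma$ into intervals $I_2,\dots,I_L$ that contain at most $t$ of these positions each. For each $j$, choose $u_j$ so that $\xi^{u_j}$ avoids the part of the pattern in $I_j$.

In every slice of the resulting type, the point with digits $u_2,\dots,u_L$ is uncovered. There are at least $N^2/2$ such slices, which exceeds $\lambda k=O(N\log N)$. ∎
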